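\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dv}{div}

\title{No Universal Random Measure for the\\ Distributional Koopman Operator}
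\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Distributional Koopman Operator (DKO) of Oprea, Townsend, and Yang acts on observables of probability distributions. Its Hilbert space is built from a random measure, which is meant to play the part of Lebesgue measure. We study how far this analogy extends for stochastic differential equations (SDEs) on $\R^d$. We construct one dense random measure for which the DKO of every linear SDE is bounded. We then take any nonlinear SDE with smooth Lipschitz drift and smooth, bounded, uniformly elliptic noise, subject to bounds on the derivatives of the coefficients. We prove that \emph{every} random measure is mutually singular with its image under the dynamics, for almost every time step and almost every affine change of coordinates in the SDE. When this happens for a dense random measure, dynamic mode decomposition with a growing, well-conditioned dictionary can converge to an operator arbitrarily close to any prescribed bounded operator.
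\end{abstract}

\tableofcontents

\section{Introduction}

Koopman methods replace a nonlinear dynamical system by a linear operator on observables, which is approximated from data by dynamic mode decomposition (DMD)~\cite{WKR}. The approximation is an orthogonal projection in the $L^2$ space of the sampling measure. If the Koopman operator is bounded on that space, then DMD converges strongly as the dictionary of observables grows to a complete one~\cite{KM}. On $\R^d$, such a space can be chosen without knowing the dynamics. Lebesgue measure works for all the stochastic differential equations (SDEs) in this paper, whatever the origin, axes, and units.

Oprea, Townsend, and Yang~\cite{OTY} introduced the Distributional Koopman Operator (DKO) for data that consist of distributions instead of trajectories. It is given by
\[
[\cD_t h](\pi)=h(T_t\pi),
\]
where $T_t$ is the transfer operator and $h$ is a function of the probability distribution $\pi$. They obtain a Hilbert space by sampling $\pi$ from a dense random measure $\bP$, and they prove that DMD converges in the large data limit for a fixed dictionary~\cite[Thm.~5.1]{OTY}. They propose that $\bP$ take over the role of Lebesgue measure in a functional analysis on the space of distributions~\cite[Sec.~7]{OTY}. Ma et al.~\cite{DisKO} have since combined the DKO with deep learning, and Ioannou, Sell, and Klus~\cite{ISK} have adapted dense random measures to partial differential equations.

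In this work, we ask whether $\bP$, like Lebesgue measure, can be chosen without knowing the dynamics. For linear SDEs it can: one dense random measure makes all of their DKOs bounded (see Theorem~\ref{thm:linear}). Our main result is that this fails for every nonlinear SDE in the smooth, uniformly elliptic class of Assumption~\ref{ass}. Let $T^g_t$ be the transfer operator of such an SDE after an affine change of coordinates $g$. Then, for every random measure $\bP$,
\[
T_t^g\#\bP\ \perp\ \bP\qquad\text{for almost every }(g,t)
\]
(see Theorem~\ref{thm:singular}). No regularity, moment, or structural condition is placed on $\bP$. In particular, a random measure that serves all linear SDEs cannot serve even one nonlinear SDE in this class (see Corollary~\ref{cor:max}). The singularity also shows that the convergence theorem of~\cite{OTY} does not extend to growing dictionaries, since the limit of DMD can then be almost any operator (see Theorem~\ref{thm:dmd}).

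Several lines of earlier work are related. For a \emph{given} measure, the conditions under which a Koopman operator is well defined or bounded are classical, and Colbrook et al.~\cite{CMPSW} give a recent treatment. Our question is whether any measure meets these conditions. Sudakov~\cite{Sudakov} showed that no probability measure on an infinite-dimensional Hilbert space is quasi-invariant under all translations. That theorem uses an infinite-dimensional group, whereas our family of SDEs has only $d^2+d$ parameters. Indeed, there are random measures that are quasi-invariant under smooth deterministic flows; see von Renesse and Sturm~\cite{vRS} and Dello Schiavo~\cite{DS}. Recently, de Suzzoni and Latocca~\cite{dSL} found obstructions to quasi-invariance under transport flows, and Nikov and Tolomeo~\cite{NT} proved singularity between Navier--Stokes and heat evolutions. Both papers concern Gaussian measures. Finally, bounded composition operators on certain spaces of entire functions must have affine symbols~\cite{CMS,IIS}. Our conclusion resembles that one, but we assume no analyticity, and deriving it is a large part of the proof.

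The proof has two halves. First, if a positive measure set of translates of a distribution can be reached by the SDE, then that distribution has an entire density. Second, if a positive measure set of its affine images are reachable and remain in the same class of entire functions for enough short times, then the SDE is linear. Together these produce a set of distributions, independent of $\bP$, that is negligible on every affine orbit but contains every trajectory at almost every time (see Theorem~\ref{thm:trap}).

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:linear} constructs the random measure for linear SDEs. Section~\ref{sec:reach} contains the two halves of the argument, which we combine in Section~\ref{sec:singular}. Section~\ref{sec:dmd} draws the consequences for DMD. The examples in Section~\ref{sec:examples} show the role of the hypotheses, and Section~\ref{sec:future} lists what remains open.

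\section{Background}\label{sec:background}

Here we describe the SDEs that we consider (see Section~\ref{sec:sde}), recall the DKO (see Section~\ref{sec:dko}), and state two classical inequalities (see Section~\ref{sec:ineq}).

Let $\cP$ be the Polish space of probability distributions on $\R^d$ with the weak topology. We write $f\#\mu$ for a pushforward, $\hat\mu(\xi)=\int e^{-\ii\xi\cdot x}\,d\mu(x)$ for the Fourier transform, and $|E|$ for Lebesgue measure. An absolutely continuous measure is identified with its density. Constants $C$ may change from line to line.

\subsection{Stochastic Differential Equations}\label{sec:sde}

Consider the It\^o equation on $\R^d$ given by
\begin{equation}\label{eq:sde}
dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad c=\tfrac12 bb^\top .
\end{equation}
Its transfer operator $T_t$ maps the law of $X_0$ to the law of $X_t$. We call the SDE \emph{linear} if $a$ is affine and $c$ is constant, possibly singular or zero. Otherwise it is \emph{nonlinear}. The negative results use the following assumption.

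\begin{assumption}\label{ass}
The coefficients are smooth. The function $b$ and all derivatives of $a$ and $b$ of order at least one are bounded, $c\succeq c_0I$ for some $c_0>0$, and $(a\cdot\nabla)c$ is bounded.
\end{assumption}

The drift may grow linearly. The last condition is automatic when the noise is additive or the drift is bounded. The Fokker--Planck operator is
\[
Lu=\nabla\cdot(c\nabla u+\beta u),\qquad \beta=\dv c-a,\qquad (\dv c)_i=\textstyle\sum_j\partial_jc_{ij}.
\]
Under Assumption~\ref{ass}, the derivatives of $\beta$ and the matrix $(\beta\cdot\nabla)c$ are bounded, and the following standard facts hold.
\begin{enumerate}[label=(F\arabic*),noitemsep]
\item The map $(t,\pi)\mapsto T_t\pi$ is continuous, and $T_t$ extends linearly to finite signed measures $\mu$. For a Schwartz function $\varphi$, we have $\frac{d}{dt}\int\varphi\,dT_t\mu=\int L^*\varphi\,dT_t\mu$.
\item If $u_0$ is a Schwartz function, then $u(t)=T_tu_0$ is a $C^1$ curve in the Schwartz space, $u'=Lu$, and $\|u(t)\|_2\le e^{Ct}\|u_0\|_2$.
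\item For $t>0$, we have $\|T_t\mu\|_2\le C_t\|\mu\|_{\TV}$.
\end{enumerate}
The first two follow from It\^o's formula, the Feynman--Kac formula, and moment bounds for stochastic flows~\cite{Kunita}. The third is Nash's estimate~\cite{Nash}, in which the drift enters only through the bounded function $\dv\beta$.

\subsection{Random Measures and the DKO}\label{sec:dko}

Let $H$ be the space of bounded continuous functions on $\cP$, on which the DKO acts by $\cD_th=h\circ T_t$. A \emph{polynomial observable} is a polynomial in finitely many linear observables $\pi\mapsto\int\varphi\,d\pi$ with $\varphi$ bounded and continuous. The means and variances of such functions are examples.

We identify a random measure with its law $\bP$, a Borel probability measure on $\cP$. We call it \emph{dense} if it has full support, which is the property used in~\cite[Sec.~4]{OTY} to embed $H$ in $L^2(\bP)$. Composition with $T_t$ is well defined on $\bP$-equivalence classes if and only if $T_t\#\bP\ll\bP$. It is bounded on $L^2(\bP)$ if and only if $T_t\#\bP\le C\bP$~\cite[Prop.~2.5, Thm.~3.4]{CMPSW}.

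A \emph{dictionary} is a linearly independent sequence $h_1,h_2,\ldots\in H$. For a dense $\bP$, let $\Pi_n$ be the orthogonal projection in $L^2(\bP)$ onto $V_n=\operatorname{span}\{h_1,\ldots,h_n\}$. With i.i.d.\ samples from $\bP$, the large data limit of DMD is~\cite[Thm.~5.1]{OTY}
\[
\cD_t^n=\Pi_n\cD_t\Pi_n .
\]

Let $\Aff$ be the group of maps $g(x)=Ax+y$ with $\det A>0$. It is an open subset of $\R^{d^2+d}$, and we give it Lebesgue measure. Inversion preserves its null sets. The process $g^{-1}(X_t)$ has the transfer operator
\[
T^g_t\pi=g^{-1}\#\,T_t(g\#\pi).
\]

\begin{definition}[Affine Quasi-Invariance]
A random measure $\bP$ is \emph{affine quasi-invariant} if, for every $g\in\Aff$, its image under $\pi\mapsto g\#\pi$ is absolutely continuous with respect to $\bP$.
\end{definition}

In other words, the null sets of $\bP$, like those of Lebesgue measure, do not depend on the choice of affine coordinates.

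\subsection{Two Classical Inequalities}\label{sec:ineq}

For a polynomial $q$, let $\|q\|$ be the sum of the moduli of its coefficients. The Remez inequality of Brudnyi and Ganzburg~\cite{BG} gives the following bound. If $E\subset\R^m$ is bounded and $|E|>0$, then there is $C_E$ such that every complex polynomial of degree at most $n$, where $n\ge1$, satisfies
\begin{equation}\label{eq:remez}
\|q\|\le C_E^{\,n}\sup_E|q|.
\end{equation}
We also use a form of the two-constants theorem.

\begin{lemma}\label{lem:two}
For $\delta,K>0$, there is $\theta>0$ with the following property. Let $U$ be holomorphic with $|U|\le1$ on the disk $|t|<2\delta$. If $|U|\le\varepsilon\le1$ on a set $F\subset(0,\delta)$ with $|F|\ge1/K$, then $|U(t)|\le\varepsilon^\theta$ for $|t|\le\delta$.
\end{lemma}
\begin{proof}
Replace $F$ by its closure, and let $u(t)=\int_FG(t,\sigma)\,d\sigma$, where $G$ is the Green function of the disk. This function is continuous, harmonic off $F$, and zero on the boundary. It satisfies $u\le C_\delta$ everywhere and $u\ge|F|/C_\delta$ on $|t|\le\delta$. The maximum principle off $F$ gives $\log|U|+\log(1/\varepsilon)\,u/C_\delta\le0$.
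\end{proof}

\section{A Random Measure for All Linear SDEs}\label{sec:linear}

The transfer operators of linear SDEs lie in one finite-dimensional semigroup. We place a heavy-tailed density on that semigroup, which gives a variant of the Gaussian mixtures in~\cite[Sec.~4]{OTY}.

\begin{theorem}\label{thm:linear}
There is a dense, affine quasi-invariant random measure $\bP_{\rm lin}$ such that the DKO of every linear SDE extends to a strongly continuous semigroup of bounded operators on $L^2(\bP_{\rm lin})$.
\end{theorem}
\begin{proof}
Let $Y$ be the vector space of triples $\theta=(A,y,\Sigma)$, where $A\in\R^{d\times d}$, $y\in\R^d$, and $\Sigma$ is symmetric. For $\Sigma\succeq0$, let $K_\theta\pi$ be the law of $AX+y+\Sigma^{1/2}Z$, where $X\sim\pi$ and $Z$ is an independent standard Gaussian vector. Fix a dense sequence $\pi_1,\pi_2,\ldots$ of finitely supported distributions. Draw $i$ with probability $2^{-i}$, and independently draw $\theta$ from $\Theta=\{\Sigma\succ0\}$ with density proportional to
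\[
w(\theta)=(1+|\theta|)^{-\dim Y-1}.
\]
Let $\bP_{\rm lin}$ be the law of $K_\theta\pi_i$. It is dense because $K_\theta\pi_i$ is continuous in $\theta$ and tends to $\pi_i$ as $\theta\to(I,0,0)$.

Let $\theta'=(A',y',\Sigma')$, with $A'$ invertible and $\Sigma'\succeq0$. Then $K_{\theta'}K_\theta=K_{F(\theta)}$, where
\[
F(\theta)=(A'A,\ A'y+y',\ A'\Sigma A'^\top+\Sigma').
\]
The map $F$ is an invertible affine map of $Y$ with $F(\Theta)\subset\Theta$. Its Jacobian is constant and $w\circ F^{-1}\le Cw$. A change of variables gives $K_{\theta'}\#\bP_{\rm lin}\le C\,\bP_{\rm lin}$, with $C$ locally bounded in $\theta'$.

Taking $\Sigma'=0$ proves quasi-invariance. A linear SDE with drift $Bx+v$ has $T_t=K_{\theta_t}$, where $\theta_t$ is continuous in $t$ and has first component $e^{tB}$. Thus $\cD_t$ is bounded, locally uniformly in $t$. Strong continuity holds on $H$ by dominated convergence, and it extends to $L^2(\bP_{\rm lin})$ by density.
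\end{proof}

As in~\cite{KM}, it follows that $\cD^n_t\to\cD_t$ strongly, for every linear SDE and every dictionary with dense span in $L^2(\bP_{\rm lin})$.

\section{Distributions Reachable by an SDE}\label{sec:reach}

Throughout this section, Assumption~\ref{ass} holds. We study how the \emph{reachable set} $\cR_s=T_s(\cP)$ meets the affine images of one distribution.

\subsection{Two Estimates for the Transfer Operator}

The first estimate says that a solution dominated by high frequencies must be very small. Its proof is the Dirichlet quotient argument from the theory of backward uniqueness~\cite{AN,BT}.

\begin{lemma}\label{lem:freq}
For every $s>0$, there is $C$ such that, for every finite signed measure $\mu$ and every $R\ge1$, the function $f=T_s\mu$ satisfies
\[
\int_{|\xi|>R}|\hat f|^2\,d\xi\le\int_{|\xi|\le R}|\hat f|^2\,d\xi+Ce^{-R^2/C}\|\mu\|_{\TV}^2 .
\]
\end{lemma}
\begin{proof}
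Let $\tau=s/2$. By (F2), (F3), and approximation, it suffices to treat $f=T_\tau u_0$ for a real Schwartz function $u_0$, with $\|u_0\|_2$ in place of $\|\mu\|_{\TV}$. We may assume that $f\neq0$, so that $u(t)=T_tu_0\ne0$ on $[0,\tau]$.

Set $S=-\nabla\cdot(c\nabla)$, $q_0=\|u\|_2^2$, and $q_1=\langle Su,u\rangle$. Then
\[
q_0'=-2q_1+\int(\dv\beta)u^2,\qquad
q_1'=-2\|Su\|_2^2+2\int c\nabla u\cdot\nabla(\beta\cdot\nabla u+u\dv\beta).
\]
The only part of the last integral that contains second derivatives of $u$ is
\[
\int c\nabla u\cdot(\beta\cdot\nabla)\nabla u=-\frac12\int\big[(\dv\beta)c+(\beta\cdot\nabla)c\big]\nabla u\cdot\nabla u .
\]
Hence $q_1'\le-2\|Su\|_2^2+C(q_0+q_1)$. Since $q_1^2\le\|Su\|_2^2\,q_0$, the quotient $\nu=q_1/q_0$ satisfies $\nu'\le C(1+\nu)$. Therefore $1+\nu(t)\ge e^{-C\tau}(1+\nu(\tau))$ on $[0,\tau]$. Integrating $(\log q_0)'\le-2\nu+C$ gives
\[
\|f\|_2^2\le Ce^{-\nu(\tau)/C}\|u_0\|_2^2 .
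\]
If the integral of $|\hat f|^2$ over $|\xi|>R$ exceeds that over $|\xi|\le R$, then $\nu(\tau)\ge c_0R^2/2$, and the claim follows. Otherwise there is nothing to prove.
\end{proof}

The second estimate is analyticity in time. Since the drift may be unbounded, we use the weight $\psi(x)=e^{-2|x|^2}$. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:time}
For every $s>0$, there are $\delta\in(0,s/2)$ and $C$ such that, for every finite signed measure $\mu$ and every $\xi\in\R^d$, the function
\[
t\mapsto\int e^{-\ii\xi\cdot x}\psi(x)\,d(T_{s+t}\mu)(x),\qquad -2\delta<t<2\delta,
\]
extends holomorphically to the disk $|t|<2\delta$, with modulus at most $C\|\mu\|_{\TV}$. Moreover, $T_s$ is injective.
\end{lemma}

By the Lusin--Souslin theorem~\cite[Sec.~15.A]{Kechris}, a continuous injection between Polish spaces has a Borel range and a Borel inverse. Thus $\cR_s$ is a Borel set.

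\subsection{Reachable Translates Are Entire}

Define
\[
\|\pi\|_\cE=\int|\hat\pi(\xi)|\,e^{|\xi|^{3/2}}d\xi,\qquad \cE=\{\pi\in\cP:\|\pi\|_\cE<\infty\}.
\]
The set $\cE$ is invariant under translations. It is Borel because $\|\cdot\|_\cE$ is lower semicontinuous by Fatou's lemma. For $\varepsilon>0$, Fourier inversion shows that
\begin{equation}\label{eq:pw}
\int|\hat f|\,e^{\varepsilon|\xi|^{3/2}}d\xi\le K\quad\Longrightarrow\quad f\text{ extends to an entire function with }|f(z)|\le Ke^{C_\varepsilon|z|^3}.
\end{equation}
In that case, all derivatives of $f$ are bounded on $\R^d$.

A single reachable distribution need not be analytic. The situation changes when many translates are reachable, because a combination of them can filter out the low frequencies in Lemma~\ref{lem:freq}.

\begin{proposition}\label{prop:entire}
Let $\rho\in\cP$ and $s>0$. If $\delta_y*\rho\in\cR_s$ for all $y$ in a set $E\subset\R^d$ of positive measure, then $\rho\in\cE$.
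\end{proposition}
\begin{proof}
We may assume that $E$ is bounded. By (F3), $\rho\in L^2$. Let $R$ be large and set $j=\lceil R^{7/4}\rceil$. On real polynomials of degree less than $4j$, consider the functional $\ell(q)=[(-\Delta)^jq](0)$. By~\eqref{eq:remez},
\[
|\ell(q)|\le d^j(2j)!\,\|q\|\le(Cj)^{2j}\sup_E|q|.
\]
The dual unit ball of the norm $\sup_E|q|$ is the closure of the absolutely convex hull of the evaluations at points of $E$. In finite dimensions, that hull contains the interior of the ball. Hence there is a finitely supported signed measure $\gamma$ on $E$ that represents $\ell$ and has $\|\gamma\|_{\TV}\le(Cj)^{2j}$.

Apply $\gamma$ to the Taylor polynomial of $y\mapsto e^{-\ii\xi\cdot y}$ of degree $4j-1$. The remainder is at most $(|\xi||y|)^{4j}/(4j)!$, and $R/j\to0$. For large $R$, we obtain
\[
\big|\hat\gamma(\xi)-|\xi|^{2j}\big|\le(Cj)^{2j}(CR/j)^{4j}\le R^{2j},\qquad|\xi|\le4R.
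\]
Thus $|\hat\gamma|\le2R^{2j}$ for $|\xi|\le R$, while $|\hat\gamma|\ge(4^j-1)R^{2j}$ for $2R\le|\xi|\le4R$.

By hypothesis, $\gamma*\rho=T_s\mu$ for a signed measure with $\|\mu\|_{\TV}\le\|\gamma\|_{\TV}$. Lemma~\ref{lem:freq} gives
\[
(4^j-1)^2R^{4j}\int_{2R\le|\xi|\le4R}|\hat\rho|^2\le4R^{4j}\|\hat\rho\|_2^2+Ce^{-R^2/C}(Cj)^{4j}.
\]
The last term tends to zero because $j\log j=o(R^2)$. By the Cauchy--Schwarz inequality,
\[
\int_{2R\le|\xi|\le4R}|\hat\rho|\,e^{|\xi|^{3/2}}d\xi\le CR^{d/2}e^{8R^{3/2}}4^{-R^{7/4}}.
\]
Summing over dyadic $R$ proves that $\rho\in\cE$.
\end{proof}

\subsection{Entire Solutions Force Linear Dynamics}

Call a function $\rho$ on $\R^d$ \emph{admissible} if it is bounded, nonconstant, and has an entire extension with $|\rho(z)|\le Ce^{C|z|^3}$. Densities in $\cE$ are admissible, and so are their affine images. We first show that the affine images of an admissible function control all the coefficients of a differential operator, even at complex points.

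\begin{lemma}\label{lem:coeff}
Let $\rho$ be admissible, and let $E\subset\Aff$ be bounded with $|E|>0$. There are a constant $C$ and an infinite set $I\subset\mathbb N$ such that
\[
\|p\|\le n^{Cn}\sup_{g\in E}\big|[p(\partial)(\rho\circ g)](z)\big|
\]
for all $n\in I$, all complex polynomials $p$ of degree at most $n$, and all $z\in\CC^d$ with $|z|\le n^{1/12}$.
\end{lemma}
\begin{proof}
Choose $x_0,v\in\R^d$ so that $f(w)=\rho(x_0+wv)$ is nonconstant. Then $|f^{(n)}(0)|\ge n^{-2n}$ for infinitely many $n$. Otherwise $f$ would be an entire function of order at most $1/3$ that is bounded on $\R$, and hence constant by the Phragm\'en--Lindel\"of principle. Let $I$ consist of the sufficiently large $n$ with this property. For $n\in I$ and $0\le j\le n$, Cauchy's estimate for $f^{(j)}$ gives a point $w_j$ with
\begin{equation}\label{eq:wj}
|w_j|=1,\qquad|f^{(j)}(w_j)|\ge n^{-3n}.
\end{equation}

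Normalize $\|p\|=1$. The function $\Phi(g)=[p(\partial)(\rho\circ g)](z)$ is entire in $g=(A,y)\in\CC^{d^2+d}$. For $|g|\le n^{1/6}$, Cauchy's estimate on the unit polydisk about $z$ gives
\[
|\Phi(g)|\le C\,n!\,e^{Cn^{3/4}}\le n^{2n}.
\]
Let $\Phi_N$ be the Taylor polynomial of $\Phi$ at $0$ of degree $N=72n$. Then
\[
|\Phi(g)-\Phi_N(g)|\le n^{2n}\big(|g|\,n^{-1/6}\big)^N,\qquad|g|\le\tfrac12n^{1/6}.
\]
We use this bound on $E$, apply~\eqref{eq:remez} to $\Phi_N$, and use the bound again. For any fixed $C_1$ and large $n$, this yields
\begin{equation}\label{eq:extrap}
\sup_{|g|\le C_1n^{1/12}}|\Phi|\le(Cn^{1/12})^N\sup_E|\Phi|+n^{2n}(Cn^{-1/12})^N\le n^{Cn}\sup_E|\Phi|+C^nn^{-4n}.
\end{equation}

Some coefficient of $p$ satisfies $|p_\alpha|\ge(n+1)^{-d}$. Let $j=|\alpha|$. For $\xi\in\CC^d$ with $|\xi_1|=\cdots=|\xi_d|=1$, consider the complex affine map
\[
g_\xi(x)=x_0+\big(w_j+\xi\cdot(x-z)\big)v.
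\]
It satisfies $|g_\xi|\le C_1n^{1/12}$, with $C_1$ depending only on $d$, $x_0$, and $v$. Moreover,
\[
\Phi(g_\xi)=\sum_{\alpha'}p_{\alpha'}f^{(|\alpha'|)}(w_j)\,\xi^{\alpha'}.
\]
Taking the $\alpha$th Fourier coefficient in $\xi$ and using~\eqref{eq:wj}, we see that the left side of~\eqref{eq:extrap} is at least $(n+1)^{-d}n^{-3n}$. For large $n$, this is more than twice $C^nn^{-4n}$, and the lemma follows.
\end{proof}

We now apply Lemma~\ref{lem:coeff} to powers of $L$. The choice of a radius of slow growth in the last step is a device from Wiman--Valiron theory~\cite{Hayman}.

\begin{proposition}\label{prop:rigid}
Let $\rho$ be admissible, and let $E\subset\Aff$ be bounded with $|E|>0$. Suppose that there is $C$ such that, for all $g\in E$ and $k\ge0$, the function $L^k(\rho\circ g)$ has an entire extension with
\begin{equation}\label{eq:iterates}
|L^k(\rho\circ g)(z)|\le C^{k+1}k!\,e^{C|z|^3}.
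\end{equation}
Then the SDE is linear.
\end{proposition}
\begin{proof}
\emph{Step 1: The coefficients are entire.} Fix $z_0\in\CC^d$. Lemma~\ref{lem:coeff}, with a large $n$, shows that no nonzero linear functional annihilates all the vectors $(\partial^\alpha(\rho\circ g)(z_0))_{|\alpha|\le2}$ with $g\in E$. Choose $g_1,\ldots,g_m\in E$ for which these vectors form a basis. The square matrix $J(z)=(\partial^\alpha(\rho\circ g_i)(z))_{i,\alpha}$ is entire and is invertible at $z_0$.

Let $l(x)$ be the vector of coefficients of $L$. On $\R^d$ we have $Jl=u$, where $u=(L(\rho\circ g_i))_i$ is entire. So $J^{-1}u$ is meromorphic on $\CC^d$, is holomorphic near $z_0$, and equals $l$ at the real points where $\det J\ne0$. The functions obtained from different $z_0$ agree on an open subset of $\R^d$, and hence everywhere. Thus $l$ extends to an entire function, and so do $c$ and $\beta$.

Write $L^k=p_k(z,\partial)$, where $p_k(z,\cdot)$ is a polynomial of degree at most $2k$ whose coefficients are entire in $z$. By analytic continuation, this formula also gives the extension in~\eqref{eq:iterates}. Put $r_n=n^{1/12}$. Lemma~\ref{lem:coeff} implies that
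\begin{equation}\label{eq:pk}
\|p_k(z,\cdot)\|\le n^{Cn},\qquad n\in I,\quad 2k\le n,\quad|z|\le r_n .
\end{equation}
From now on, $n\in I$ is large and $k=\lfloor n/2\rfloor$.

\emph{Step 2: The diffusion matrix is constant.} The part of $p_k(z,\xi)$ of degree $2k$ is $(\xi^\top c(z)\xi)^k$. Taking $k$th roots in~\eqref{eq:pk} gives $|c(z)|\le n^C=r_n^{12C}$ for $|z|\le r_n$. Cauchy's estimates along $n\in I$ show that $c$ is a polynomial. It is bounded on $\R^d$, so it is constant.

\emph{Step 3: The drift is affine.} Let $M(r)=\max_{|z|\le r}|\beta(z)|$. We claim that $M(r_n/2)\le n^C$, and we may assume that $M(r_n/2)\ge n^8$. The bound~\eqref{eq:pk} for $p_1$ gives $M(r_n)\le n^{Cn}$. Divide $[r_n/2,r_n]$ into $n^3$ equal intervals, each of length at least $n^{-3}$. Since $(1+1/n)^{n^3}\ge2^{n^2}>n^{Cn}$, the function $M$ grows by a factor of at most $1+1/n$ on one of them. Hence there is $z_0$ with $|z_0|\le r_n$ such that
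\[
M_0:=|\beta(z_0)|\ge M(r_n/2),\qquad|\beta(z)|\le(1+1/n)M_0\quad\text{for }|z-z_0|\le n^{-3}.
\]

Let $\lambda=n^6$ and $\xi=\lambda\overline{\beta(z_0)}/M_0$, so that $\beta(z_0)\cdot\xi=\lambda M_0$. We have
\[
e^{-\xi\cdot z}Le^{\xi\cdot z}=\beta\cdot\xi+Q,\qquad Qu=(\nabla+\xi)^\top c\,(\nabla+\xi)u+\nabla\cdot(\beta u),
\]
and $p_k(z_0,\xi)=[(\beta\cdot\xi+Q)^k1](z_0)$. Consider supremum norms of holomorphic functions on balls about $z_0$ of radius at most $n^{-3}$. Multiplication by $\beta\cdot\xi$ increases the norm by a factor of at most $(1+1/n)\lambda M_0$. By Cauchy's estimates, applying $Q$ and reducing the radius by $n^{-4}$ increases it by a factor of at most
\[
C(n^8+\lambda^2+n^4M_0)\le C\lambda M_0/n^2.
\]
We can reduce the radius $k$ times because $kn^{-4}<n^{-3}$. Expanding $(\beta\cdot\xi+Q)^k$ into its $2^k$ ordered products gives
\[
\big|p_k(z_0,\xi)-(\lambda M_0)^k\big|\le(\lambda M_0)^k\Big[\Big(1+\frac1n+\frac C{n^2}\Big)^k-\Big(1+\frac1n\Big)^k\Big]\le\tfrac12(\lambda M_0)^k .
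\]
On the other hand, $|p_k(z_0,\xi)|\le\lambda^{2k}n^{Cn}$ by~\eqref{eq:pk}. Taking $k$th roots gives $M_0\le n^C$, which proves the claim.

As in Step 2, $\beta$ is a polynomial. Its first derivatives are bounded on $\R^d$, so $a=-\beta$ is affine.
\end{proof}

\section{Singularity for Nonlinear SDEs}\label{sec:singular}

The results of Section~\ref{sec:reach} lead to a statement about $\cP$ in which no random measure appears.

\begin{theorem}\label{thm:trap}
Suppose that the SDE~\eqref{eq:sde} satisfies Assumption~\ref{ass} and is nonlinear. There is a Borel set $\cN\subset\cP$ such that, for every $\pi\in\cP$,
\begin{enumerate}[label=(\roman*),noitemsep]
\item $T_t\pi\in\cN$ for almost every $t>0$, and
\item $g\#\pi\notin\cN$ for almost every $g\in\Aff$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z(\pi)=\{t>0:T_t\pi\in\cE\}$, and define
\[
\cF=\{\pi\in\cE:|Z(\pi)\cap(0,\eta)|=0\text{ for some }\eta>0\},\qquad
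\cN=\Big(\bigcup_{m\ge1}\cR_{1/m}\Big)\setminus\cF .
\]
The set $\{(t,\pi):T_t\pi\in\cE\}$ is Borel by (F1). Hence $\cF$ and $\cN$ are Borel.

To prove (i), note that $T_t\pi\in\cR_{1/m}$ whenever $1/m\le t$. If $T_t\pi\in\cF$, then $t\in Z(\pi)$ and $Z(\pi)\cap(t,t+\eta)$ is null for some $\eta>0$. By the Lebesgue density theorem, such times form a null set.

To prove (ii), write $\pi_g=g^{-1}\#\pi$, and suppose that $\pi_g\in\cN$ for a set of $g$ of positive measure. Then, for some $s>0$, the set
\[
E_0=\{g:\pi_g\in\cR_s\setminus\cF\}
\]
has positive measure. By Fubini's theorem, for almost every $(A,y)\in E_0$, the section $\{y':(A,y')\in E_0\}$ has positive measure. The distributions $\pi_{(A,y')}$ are the translates of $\pi_{(A,0)}$ by $-A^{-1}y'$. So Proposition~\ref{prop:entire} gives $\pi_g\in\cE$ for almost every $g\in E_0$. In particular, $\pi$ has an admissible density $\rho$, and $\pi_g$ has the density $(\det A)\,\rho\circ g$.

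Take $\delta$ from Lemma~\ref{lem:time}. If $\pi_g\in\cE\setminus\cF$, then $Z(\pi_g)\cap(0,\delta)$ has positive measure. Hence there are $K$ and a bounded set $E\subset E_0$ of positive measure such that every $g\in E$ satisfies $\pi_g\in\cE$, $\det A\ge1/K$, and
\[
|F_g|\ge1/K,\qquad\text{where }F_g=\{t\in(0,\delta):\|T_t\pi_g\|_\cE\le K\}.
\]
The constants below are uniform in $g\in E$, $\xi\in\R^d$, and $k\ge0$.

For $t\ge0$, let $U(t,\xi)$ be the Fourier transform of $\psi\,T_t\pi_g$. Since $\pi_g\in\cR_s$, Lemma~\ref{lem:time} extends $U(\cdot,\xi)$ holomorphically to $|t|<2\delta$ with $|U|\le C$. For $t\in F_g$, the convolution theorem gives
\[
|U(t,\xi)|\le CK\sup_{\zeta\in\R^d}e^{-|\xi-\zeta|^2/8-|\zeta|^{3/2}}\le Ce^{-|\xi|^{3/2}/C}.
\]
By Lemma~\ref{lem:two}, a bound of the same form holds on $|t|\le\delta$. Cauchy's estimate then gives
\[
|\partial_t^kU(0,\xi)|\le C\,k!\,\delta^{-k}e^{-|\xi|^{3/2}/C}.
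\]
By (F1), $\partial_t^kU(0,\xi)=\int(L^*)^k(e^{-\ii\xi\cdot x}\psi)\,d\pi_g$. The density of $\pi_g$ has bounded derivatives, so integration by parts identifies this with the Fourier transform of $\psi L^k\pi_g$. Apply~\eqref{eq:pw}, and divide by $\det A$ and by the entire function $e^{-2z\cdot z}$. The result is~\eqref{eq:iterates}. Proposition~\ref{prop:rigid} now says that the SDE is linear, which is a contradiction.
\end{proof}

Our main result follows by integrating over $\pi$.

\begin{theorem}\label{thm:singular}
Suppose that the SDE~\eqref{eq:sde} satisfies Assumption~\ref{ass} and is nonlinear. Let $\bP$ be any random measure.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For almost every $(g,t)\in\Aff\times(0,\infty)$, we have $T_t^g\#\bP\perp\bP$.
\item If $\bP$ is affine quasi-invariant, then $T_t\#\bP\perp\bP$ for almost every $t>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
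Let $\cN_g=\{\pi:g\#\pi\in\cN\}$. Theorem~\ref{thm:trap}(ii) and Fubini's theorem give $\bP(\cN_g)=0$ for almost every $g$. Theorem~\ref{thm:trap}(i) and Fubini's theorem give, for every $g$,
\[
(T^g_t\#\bP)(\cN_g)=\bP\{\pi:T_t(g\#\pi)\in\cN\}=1\qquad\text{for almost every }t.
\]
This quantity is jointly measurable in $(g,t)$, so (a) follows.

For (b), choose $g$ with $\bP(\cN_g)=0$. Since $\cN=\{\pi:g^{-1}\#\pi\in\cN_g\}$, quasi-invariance gives $\bP(\cN)=0$. Now use the last display with $g$ equal to the identity.
\end{proof}

Theorems~\ref{thm:linear} and~\ref{thm:singular} match exactly within the class of Assumption~\ref{ass}.

\begin{corollary}\label{cor:max}
For an SDE that satisfies Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}[noitemsep]
\item The SDE is linear.
\item There is a dense random measure $\bP$ for which the DKO of this SDE and the DKOs of all linear SDEs are bounded on $L^2(\bP)$ at all times.
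\item There is an affine quasi-invariant $\bP$ such that $T_t\#\bP$ and $\bP$ fail to be mutually singular for a set of times of positive measure.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:linear} shows that 1 implies 2. The flows of noise-free linear equations generate the connected group $\Aff$, so the measure in 2 is affine quasi-invariant, and 3 follows. Theorem~\ref{thm:singular}(b) shows that 3 implies 1.
\end{proof}

\section{Consequences for the DMD Approximation}\label{sec:dmd}

If $T_t\#\bP\perp\bP$, then an observable can take unrelated values on the input snapshots and on the output snapshots. We now show what this does to DMD.

Call a dictionary \emph{universal} if its span is dense in $L^2(\mathbf Q)$ for every finite Borel measure $\mathbf Q$ on $\cP$. For example, take countably many continuous linear observables that separate distributions, and take any basis of the polynomials in them. These polynomials form an algebra of bounded functions that generates the Borel $\sigma$-algebra, so the basis is universal by the monotone class theorem.

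\begin{theorem}\label{thm:dmd}
Let Assumption~\ref{ass} hold, let $\bP$ be dense, and let $t>0$ satisfy $T_t\#\bP\perp\bP$. All norms below are those of $L^2(\bP)$.
\begin{enumerate}[label=(\alph*)]
\item For every universal dictionary, $\|\cD_t^n\|\to\infty$. Moreover, with complex coefficients,
\[
\min_{h\in V_n,\ \|h\|=1}\|\cD_th-\lambda h\|\to0\qquad\text{for every }\lambda\in\CC .
\]
\item Let $\mathcal A$ be any bounded operator on real $L^2(\bP)$, and let $\varepsilon>0$. There is a dictionary of polynomial observables, with dense span and with all Gram matrices of condition number at most $1+\varepsilon$, such that $\cD^n_t$ converges strongly to an operator $\mathcal B$ with $\|\mathcal B-\mathcal A\|_{\rm HS}\le\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $V$ be the span of a universal dictionary. We claim that the graph $\{(h,\cD_th):h\in V\}$ is dense in $L^2(\bP)\times L^2(\bP)$. Choose a Borel set $B\subset\cR_t$ with $\bP(B)=0$ and $(T_t\#\bP)(B)=1$. Given Borel functions $e,f\in L^2(\bP)$, set $\phi=f\circ T_t^{-1}$ on $B$ and $\phi=e$ elsewhere. Then $\phi\in L^2(\mathbf Q)$ for $\mathbf Q=\bP+T_t\#\bP$, and
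\[
\|h-e\|^2+\|\cD_th-f\|^2=\|h-\phi\|^2_{L^2(\mathbf Q)}.
\]
The right side can be made arbitrarily small with $h\in V$, which proves the claim.

For (a), approximate the pair $(e,\lambda e)$, where $\|e\|=1$. This gives the statement about residuals. For fixed $h\in V$, we have $\cD_t^nh\to\cD_th$. Hence $\liminf_n\|\cD_t^n\|\ge|\lambda|$ for every $\lambda$.

For (b), let $(e_i)$ be an orthonormal basis and let $0<\eta<1$. Choose polynomial observables $h_i$ with
\[
\sum_i\big(\|h_i-e_i\|^2+\|\cD_th_i-\mathcal Ae_i\|^2\big)\le\eta^2.
\]
Define $\mathcal Ue_i=h_i$ and $\mathcal We_i=\cD_th_i$. Then $\|\mathcal U-I\|_{\rm HS}\le\eta$ and $\|\mathcal W-\mathcal A\|_{\rm HS}\le\eta$. So $\mathcal U$ is invertible, the $h_i$ have dense span, and their Gram matrices have eigenvalues in $[(1-\eta)^2,(1+\eta)^2]$. The bounded operator $\mathcal B=\mathcal W\mathcal U^{-1}$ agrees with $\cD_t$ on every $h_i$. Thus $\cD_t^n=\Pi_n\mathcal B\Pi_n\to\mathcal B$ strongly. Finally,
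\[
\|\mathcal B-\mathcal A\|_{\rm HS}=\|(\mathcal W-\mathcal A\mathcal U)\,\mathcal U^{-1}\|_{\rm HS}\le\frac{\eta(1+\|\mathcal A\|)}{1-\eta},
\]
and it remains to take $\eta$ small.
\end{proof}

Part (a) means that a residual test of the kind used in~\cite{CT} eventually accepts every complex number. In part (b), the choice $\mathcal A=2I$ puts every eigenvalue of every large data DMD matrix within $\varepsilon$ of $2$, although the DKO is a contraction in the supremum norm. Neither statement conflicts with~\cite[Thm.~5.1]{OTY}, which keeps the dictionary fixed.

\section{Examples}\label{sec:examples}

We illustrate the results and the role of their hypotheses.

\begin{example}[The Test Equations of Oprea, Townsend, and Yang]
The first SDE in~\cite[Sec.~6.2]{OTY} has $a(x)=-x$ and $b=\sqrt2$, so Theorem~\ref{thm:linear} applies. The second is the case $b_0=0$ of
\[
a(x)=-\sin x,\qquad b(x)=b_0+e^{-(x-1)^2/2}.
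\]
Theorem~\ref{thm:singular} applies for every $b_0>0$. It does not cover $b_0=0$, where ellipticity is not uniform.
\end{example}

\begin{example}[A Random Measure Built from the Dynamics]
Given one SDE and a dense $\bP_0$, let $\bP=\int_0^\infty e^{-s}\,T_s\#\bP_0\,ds$. This measure is dense by (F1), and $T_t\#\bP\le e^t\,\bP$. So one can make the DKO bounded by sampling from the dynamics itself, and the exceptional set of $g$ in Theorem~\ref{thm:singular}(a) cannot be removed. For a nonlinear SDE under Assumption~\ref{ass}, this same measure fails after almost every affine change of coordinates.
\end{example}

\begin{example}[Dynamics Without Noise]
Draw $K\ge1$ with probability $2^{-K}$, and let $\bP$ be the law of the empirical distribution of $K$ independent standard Gaussian points. This random measure is dense. A diffeomorphism of $\R^d$ changes the joint law of the points to an equivalent law. Hence $\bP$ is affine quasi-invariant, and $T_t\#\bP$ is equivalent to $\bP$ for every smooth Lipschitz drift when $b=0$. The obstruction therefore requires both noise and nonlinearity.
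\end{example}

\begin{example}[A Nonlinear SDE That Reaches All Wide Gaussians]
One might expect the reachable set itself to be negligible on affine orbits. This is false. Let $d=1$, $a(x)=-2\tanh x$, and $b=\sqrt2$. The distribution function of a solution satisfies $F_t=F_{xx}+2\tanh(x)F_x$. Let $\Phi(t,\cdot)$ be the Gaussian distribution function with any mean and with variance $\sigma^2+2t$, where $\sigma\ge1$. Then
\[
F(t,x)=q(x)\,\Phi(t,x+2t)+(1-q(x))\,\Phi(t,x-2t),\qquad q(x)=\frac{e^x}{2\cosh x},
\]
is a solution, because $v=F\cosh x$ satisfies $v_t=v_{xx}-v$. At $t=-s$, with $s=1/10$ and $\varphi=\Phi_x(-s,\cdot)$, we have
\[
F_x=q\,\varphi(x-2s)+(1-q)\,\varphi(x+2s)-2q(1-q)\int_{x-2s}^{x+2s}\varphi .
\]
The integral is at most $4se^{1/40}\max_\pm\varphi(x\pm2s)$, and $8se^{1/40}<1$, so $F_x\ge0$. Thus every Gaussian of variance at least one lies in $\cR_{1/10}$.

For small $t>0$, however, $F(t,\cdot)$ has a pole at $\ii\pi/2$. These Gaussians therefore belong to the set $\cF$ that is removed in the proof of Theorem~\ref{thm:trap}.
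\end{example}

\section{Future Directions}\label{sec:future}

Our results leave the following questions open.

\begin{description}[leftmargin=*]
\item[Every time step:] We use a set of times of positive measure in Lemma~\ref{lem:two}. We do not know whether Theorem~\ref{thm:singular}(b) holds for every $t>0$.

\item[Translations alone:] Proposition~\ref{prop:entire} needs only translations, and the full affine group is needed only in Lemma~\ref{lem:coeff}. An unknown origin may already be enough to force singularity.

\item[Degenerate noise:] The conclusion holds under Assumption~\ref{ass} and fails without noise. Hypoelliptic noise and noise that decays at infinity lie between these cases.

\item[Observables of bounded degree:] Theorem~\ref{thm:dmd} allows polynomial observables of arbitrarily high degree. For specific random measures, it would be useful to know at which degree the instability appears.
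\end{description}

\appendix
\section{Analyticity in Time of the Transfer Operator}\label{app}

We prove Lemma~\ref{lem:time} by a weighted energy estimate in the style of Aronson~\cite{Aronson}, taken along complex rays.

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Let $\chi$ be a smooth, compactly supported function with $0\le\chi\le1$ that equals one on the unit ball. Set $\beta_R(x)=\chi(x/R)\beta(x)$ and $L_Ru=\nabla\cdot(c\nabla u+\beta_Ru)$. This operator is a first-order perturbation, with bounded coefficients, of a self-adjoint uniformly elliptic operator. It therefore generates a semigroup on $L^2$ that is holomorphic in the right half-plane.

The operator $L_R$ is also the Fokker--Planck operator of an SDE that agrees with~\eqref{eq:sde} until the exit from the ball of radius $R$. Since~\eqref{eq:sde} does not explode, $e^{tL_R}u_0\to T_tu_0$ in $L^1$ as $R\to\infty$, for all real $t>0$ and $u_0\in L^1\cap L^2$.

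Let $\langle x\rangle^2=1+|x|^2$. For $|\vartheta|\le\pi/4$ and $0<r\le1/\kappa$, set
\[
v=\exp(re^{\ii\vartheta}L_R)u_0,\qquad w=e^{-\kappa r\langle x\rangle^2}.
\]
Since $|\beta_R|\le C\langle x\rangle$ and $\kappa r\le1$, we have
\begin{align*}
\frac{d}{dr}\int|v|^2w^2&=-2\operatorname{Re}\Big[e^{\ii\vartheta}\!\int(c\nabla v+\beta_Rv)\cdot(\nabla\bar v-4\kappa r\,x\bar v)\,w^2\Big]-2\kappa\int\langle x\rangle^2|v|^2w^2\\
&\le\int\Big(-c_0|\nabla v|^2+C\langle x\rangle|v||\nabla v|+(C-2\kappa)\langle x\rangle^2|v|^2\Big)w^2,
\end{align*}
with $C$ independent of $R$ and $\kappa$. Fix $\kappa$ so large that the last integrand is nonpositive. Then $\|wv\|_2\le\|u_0\|_2$. Since $\psi/w\le e^{1-|x|^2}$, it follows that
\[
\Big|\int e^{-\ii\xi\cdot x}\psi\,e^{tL_R}u_0\,dx\Big|\le C\|u_0\|_2
\]
on the sector $\{0<|t|<1/\kappa,\ |\arg t|<\pi/4\}$, uniformly in $R$ and $\xi$. By Vitali's theorem, $t\mapsto\int e^{-\ii\xi\cdot x}\psi\,T_tu_0\,dx$ extends holomorphically to this sector with the same bound.

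Take $\varepsilon=\frac12\min(s,1/\kappa)$, $u_0=T_{s-\varepsilon}\mu$, and $\delta=\varepsilon/4$. The disk of radius $2\delta$ about $\varepsilon$ lies in the sector, and $\|u_0\|_2\le C\|\mu\|_{\TV}$ by (F3). This proves the first claim.

In particular, $t\mapsto\widehat{\psi T_t\mu}(\xi)$ is real analytic on $(0,\infty)$. If $T_s\mu=0$, then this function vanishes for $t\ge s$, and hence for all $t>0$. Letting $t\to0$ gives $\widehat{\psi\mu}=0$, so $\mu=0$.
\end{proof}

\end{document}
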